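# On the price of caution in sign comparisons of ordinal predictions

Claude

*Autonomous unpublished manuscript*

**Abstract** When an ordinal label is described by a convex set of probabilities, the labels that are unbeaten in a sign comparison are those between the lower and the upper median. Destercke, who proved this, also extended the comparison to set-valued predictions: the set closer to the truth wins, and the smaller set wins at equal distance. We determine how well a cautious prediction can do under this rule when each label has upper probability at most $\eta$. Among random predictions that miss the truth with upper probability at most $\alpha\le1/2$, the best upper expected share of wins against the worst challenger is $\sqrt{2\alpha}-\alpha$, up to $2\eta$, for every closed convex set of probabilities. As $\eta\to0$, the same value holds for random intervals against intervals. Non-random intervals, including the median interval, then get at most $1/3$, and predictions with boundedly many gaps get at most $\sqrt2-1$ against arbitrary sets. Finally, under any rule that lets a correct set beat every larger one, the share is at most $\sqrt{2\alpha+\alpha^2}-\alpha+\eta$. An example shows that this is asymptotically sharp for $\alpha\le1/4$.

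**keywords:** Ordinal classification, imprecise probabilities, sign-preference, set-valued prediction, median, zero-sum game

## 1 Introduction

A bank that rates a borrower on a scale of twenty grades may have too little information to name a single grade, and may prefer to announce a range. It then has to decide which of two such forecasters is the better one. On an ordinal scale this is delicate, since neither the cost of an error nor that of a wide range comes with a natural number.

For single labels, numbers can be avoided by counting how often each prediction is closer to the truth. This idea goes back to Pitman [1], and it singles out the median, as in Black's voting theorem [2]. Building on the sign-preference of Couso and Sánchez [3], Destercke [4] showed that with a set of probabilities it singles out the labels between the lower and upper medians. To evaluate the resulting intervals, he then extended the count to sets of labels. The closer set wins, ties go to the smaller set, and a sign test is applied to the totals. One may hope that the optimality of the median extends along with the rule, or at least that some other reliable prediction is unbeaten.

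Other approaches to set-valued prediction do not settle this question. They attach a numerical utility or cost to each set [5,6], or they fix a miss rate and look for small sets [7] or for intervals [8,9]. Counting wins leads instead to a symmetric zero-sum game. Its unbeaten random strategies are the maximal lotteries of voting theory [10]. Bell and Cover [11] studied such a game for portfolios, and Immorlica *et al.* [12] asked how often the solution of an optimization problem can be beaten by a competitor. We borrow their question. We know of no earlier answer to it for set-valued predictions with a prescribed miss rate.

Our main result (Section 3.1) is that this answer does not depend on the probabilities, as long as no single label is likely. At miss rate $\alpha\le1/2$, the best share of wins is $\sqrt{2\alpha}-\alpha$. In this regime, a prediction that is right 95% of the time loses about 73% of its comparisons with a challenger built from its own outputs. The rest of Section 3 treats intervals, predictions with few gaps and non-random predictions. Section 4 draws the consequences for classifiers. Section 5 shows that changing the rule helps very little, as long as a correct set beats every larger one.

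## 2 Setting

The labels are identified with their ranks, $\mathscr Y=\{1,\dots,m\}$ with $m\ge2$, and $[a,b]$ denotes an interval of integers. Our knowledge of the true label $Y$ is a *credal set* $\mathscr P$, that is, a non-empty closed convex set of probability masses on $\mathscr Y$. We write $\underline P$ and $\overline P$ for its lower and upper probabilities, and

$$\eta=\max_{y\in\mathscr Y}\overline P(Y=y).$$

### 2.1 Comparing two sets of labels

A prediction is a non-empty set $S\subseteq\mathscr Y$, and $d(y,S)=\min_{z\in S}|y-z|$. We call $\mathscr Y$ itself the *vacuous* prediction. When the truth is $y$, the rule of [4, Section 4.1] gives $S$ the following score against $T$:

$$w_y(S,T)=\begin{cases}1&\text{if } d(y,S)<d(y,T),\\ 1&\text{if } d(y,S)=d(y,T)\text{ and }|S|<|T|,\\ 1/2&\text{if } d(y,S)=d(y,T)\text{ and }|S|=|T|,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

(The size comparison is printed as a weak inequality in [4]. We read it as strict, as the ties reported there require.) We have $w_y(S,T)+w_y(T,S)=1$, and two further properties:

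- **(P1)** if $y\in S$ and $|S|<|T|$, then $w_y(S,T)=1$;
- **(P2)** if $y\in S$ and $y\notin T$, then $w_y(S,T)=1$.

Say that $T$ is *sign-preferred* to $S$ if the lower expectation of $w_Y(T,S)-w_Y(S,T)$ is positive. For singletons this is the relation of [4, Proposition 2], whose undominated labels form the *median interval* $[\underline{Me},\overline{Me}]$, where

$$\underline{Me}=\min\{t:\overline P(Y\le t)\ge\tfrac12\},\qquad \overline{Me}=\max\{t:\overline P(Y\ge t)\ge\tfrac12\}.$$

Larger sets behave quite differently.

**Example 1** Let $Y$ be uniform on seven labels. The median $\{4\}$ loses to $\mathscr Y$ with probability $6/7$. In turn, $\mathscr Y$ loses to $[3,7]$ with probability $5/7$, $[3,7]$ loses to $[3,5]$ with probability $5/7$, and $[3,5]$ loses to $\mathscr Y$ with probability $4/7$.

### 2.2 Random predictions and their share of wins

Because of such cycles, we allow predictions to be random. Two competing predictions are always drawn independently of each other and of $Y$. For $p\in\mathscr P$, put

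$$W_p(S,T)=\mathbb E_p\,w_Y(S,T),\qquad e_p(S)=P_p(Y\notin S),\qquad \overline e(S)=\max_{p\in\mathscr P}e_p(S).$$

We call $\overline e(S)$ the *upper miss rate*. By symmetry, $W_p(S,T)=1/2$ when $S$ and $T$ have the same law.

Let $\mathscr S$ be the family of all predictions and $\mathscr I$ that of intervals. The *share* of $S$ against a family $\mathscr F$ is

$$V_{\mathscr F}(S)=\min_T\max_{p\in\mathscr P}W_p(S,T)=\max_{p\in\mathscr P}\min_TW_p(S,T),\tag{2}$$

where the challenger $T$ ranges over random predictions with values in $\mathscr F$. The second equality is the minimax theorem for a bilinear function on compact convex sets. No challenger is sign-preferred to $S$ exactly when $V_{\mathscr F}(S)\ge1/2$, and we then call $S$ *maximal* in $\mathscr F$.

An upper bound on (2) provides one challenger that works for all $p\in\mathscr P$. A lower bound provides one $p\in\mathscr P$ under which $S$ holds that share against all challengers. When $\mathscr P=\{p\}$, non-random challengers suffice.

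Three increasing functions will describe the results:

$$\begin{aligned}\varphi_-(\alpha)&=\sqrt{2\alpha-\alpha^2}-\alpha&&\text{for }0\le\alpha\le1-1/\sqrt2,\\ \varphi(\alpha)&=\sqrt{2\alpha}-\alpha&&\text{for }0\le\alpha\le1/2,\\ \varphi_+(\alpha)&=\sqrt{2\alpha+\alpha^2}-\alpha&&\text{for }0\le\alpha\le1/4.\end{aligned}$$

For larger $\alpha$ they keep their final values, which are $\sqrt2-1$, $1/2$ and $1/2$. From now on, $0<\alpha\le1$.

Our upper bounds contain a term in $\eta$. Some such term is unavoidable, since a label known with certainty is a maximal prediction that never misses.

## 3 Bounding the share of wins with probability sets

Most of our challengers imitate the smallest outputs of $S$. Given $0<s<1$, choose a size $k$ with $P(|S|<k)\le s\le P(|S|\le k)$. By dividing the outcomes of size $k$ in suitable proportions, we can write the law of $S$ as a mixture of two random predictions $S^-$ and $S^+$, with weights $s$ and $1-s$, such that

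$$|S^-|\le k\le|S^+|,\qquad e_p(S^-)\le e_p(S)/s\quad\text{for all }p.\tag{3}$$

We call this *splitting $S$ at level $s$*.

### 3.1 Random sets

**Proposition 1** *For every credal set $\mathscr P$,*

$$\varphi(\alpha)\le\max_{S:\ \overline e(S)\le\alpha}V_{\mathscr S}(S)\le\varphi(\alpha)+2\eta,$$

*where $S$ ranges over random predictions. The first inequality remains true when both $S$ and its challengers are restricted to any family $\mathscr F$ that contains $\mathscr Y$.*

*Proof* We first build a challenger for a given $S$, and then a prediction that resists all challengers.

First part: let $\overline e(S)\le\alpha$. If $\alpha\ge1/2$, an independent copy of $S$ is a suitable challenger. Otherwise, split $S$ at level $s=\sqrt{2\alpha}$. Every $p\in\mathscr P$ satisfies $e_p(S^-)\le\alpha/s=s/2$, hence

$$k\eta\ge P_p(Y\in S^-)\ge1/2.$$

If $k=1$, then $2\eta\ge1$ and there is nothing to prove. If $k\ge2$, draw an independent copy $R$ of $S^-$. Let $T=R$ if $|R|<k$. If $|R|=k$, obtain $T$ by deleting a uniformly chosen label of $R$.

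Fix $y$ and $R$, and fix a label of $R$ nearest to $y$. This label survives with probability at least $1-1/k$. When it does, $d(y,T)=d(y,R)$ and $|T|\le|R|$, so $T$ scores at least as much as $R$ against any set. If moreover $y\in R$, then $y\in T$ and $|T|<k$, so $T$ beats $S^+$ by (P1). Since $W_p(R,S^-)=1/2$, we get

$$W_p(T,S)\ge\Big(1-\frac1k\Big)\Big[\frac s2+(1-s)\Big(1-\frac s2\Big)\Big].\tag{4}$$

The bracket equals $1-\varphi(\alpha)$, and $1/k\le2\eta$. Hence $W_p(S,T)\le\varphi(\alpha)+2\eta$ for all $p\in\mathscr P$.

Second part: we may assume $\alpha\le1/2$. Identify a random prediction in $\mathscr F$ with its law $\tau$, and put

$$s(\tau)=\frac{\alpha}{\max\{\alpha,\overline e(\tau)\}}.$$

Let $S_\tau$ be drawn from $\tau$ with probability $s(\tau)$, and be vacuous otherwise. Its law depends continuously on $\tau$, and $\overline e(S_\tau)=s(\tau)\overline e(\tau)\le\alpha$. Consider the correspondence

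$$(\tau,p)\ \mapsto\ \operatorname*{arg\,min}_{\tau'}W_p(S_\tau,\tau')\ \times\ \operatorname*{arg\,max}_{p'\in\mathscr P}e_{p'}(\tau).$$

It maps a compact convex subset of a Euclidean space into itself. Its values are non-empty and convex because the objectives are linear in $\tau'$ and $p'$, and its graph is closed because they are jointly continuous. Kakutani's theorem [13] therefore gives a fixed point $(\tau,p)$.

Write $e=e_p(\tau)=\overline e(\tau)$ and $s=s(\tau)$. For every challenger $T$, the fixed point property and (P2) give

$$W_p(S_\tau,T)\ge W_p(S_\tau,\tau)\ge\frac s2+(1-s)e.$$

If $e\le\alpha$, the right-hand side is $1/2\ge\varphi(\alpha)$. Otherwise it equals $\alpha/(2e)+e-\alpha$, which is at least $\sqrt{2\alpha}-\alpha$ by the inequality of arithmetic and geometric means. ∎

The challenger of the first part uses only $\alpha$ and the law of $S$. It needs no data and no knowledge of $\mathscr P$.

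For $\alpha\le1/2$ we have $1/2-\varphi(\alpha)=(1-\sqrt{2\alpha})^2/2$. Proposition 1 thus implies that every prediction that is maximal in $\mathscr S$ satisfies

$$\overline e(S)\ge\tfrac12-2\sqrt\eta.$$

When $\eta$ is small, an unbeaten prediction cannot guarantee to contain the truth much more than half of the time.

### 3.2 Random intervals

The above challenger may create gaps, which are undesirable in an ordinal problem [4]. Forbidding them could conceivably protect cautious predictions, because deleting an end label changes the distance to a whole tail. We show that the limiting value is nevertheless the same.

For an interval $I=[a,b]$ and an integer $\xi\ge0$, let $I^\xi=[a,b+\xi]$. This interval may extend beyond $m$, in which case we still use formula (1). The next lemma says that a challenger can imitate a lengthening of its opponent by shortening itself.

**Lemma 1** *Let $R=[a,b]$ be an interval of integers with $a\in\mathscr Y$, and let $\xi\ge0$. There is $T\in\mathscr I$, depending only on $R$ and $\xi$, such that for every $I\in\mathscr I$,*

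$$w_y(T,I)\ge w_y(R,I^\xi)$$

*for all but at most $3\xi+1$ labels $y\in\mathscr Y$.*

*Proof* We construct an interval of integers $T$ containing $a$. Intersecting it with $\mathscr Y$ afterwards changes no distance from a label of $\mathscr Y$ and does not increase its size, so it cannot lower its score.

First case: $|R|>\xi$. Take $T=[a,b-\xi]$, so that $R=T^\xi$. Lengthening both $T$ and $I$ preserves the comparison of their sizes. Call them $[a_1,b_1]$ and $[a_2,b_2]$, with $b_1\le b_2$. For $y\le b_1$ neither distance changes, and for $y>b_2+\xi$ both decrease by $\xi$. Set aside the at most $2\xi$ labels in $[b_1+1,b_1+\xi]\cup[b_2+1,b_2+\xi]$.

The remaining labels satisfy $b_1+\xi<y\le b_2$. For them the difference of the two distances, $y-b_1-\max\{a_2-y,0\}$, decreases by $\xi$. This difference is a strictly increasing integer function of $y$, so its sign changes for at most $\xi+1$ labels.

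Second case: $|R|\le\xi$. Take $T=[a-1,a]$ and write $I=[a',b']$. Only labels with $d(y,R)\le d(y,I^\xi)$ matter, since $R$ scores zero elsewhere. Set aside the at most $\xi$ labels of $R$. The other relevant labels lie outside $I^\xi$, which leaves three possibilities.

- If $y<a$, then $d(y,T)<d(y,R)\le d(y,I)$, and $T$ wins.
- If $y>b$ and $y>b'+\xi$, then $b'\le b-\xi<a$, and $T$ wins.
- If $b<y<a'$, then $2y\le b+a'$, and $T$ wins unless $2y\ge a+a'$. This excludes at most $\xi$ further labels. ∎

**Proposition 2** *For every credal set $\mathscr P$,*

$$\varphi(\alpha)\le\max_{S:\ \overline e(S)\le\alpha}V_{\mathscr I}(S)\le\varphi(\alpha)+7\sqrt\eta,$$

*where $S$ ranges over random intervals.*

*Proof* The first inequality is contained in Proposition 1. For the second we may again assume $\alpha<1/2$. Let $L=\lceil\eta^{-1/2}\rceil$, and let $\xi$ be uniform on $\{0,\dots,L-1\}$ and independent of $S$. The interval $\tilde S=S^\xi$ has upper miss rate at most $\alpha$, and takes each size with probability at most $1/L$.

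Split $\tilde S$ at level $s=\sqrt{2\alpha}$, and let $R$ be a copy of $\tilde S^-$ independent of $(S,\xi)$. By (P1), $R$ beats $\tilde S^+$ whenever $Y\in R$ and $|\tilde S^+|\ne k$. Hence, for all $p\in\mathscr P$,

$$W_p(R,\tilde S)\ge\frac s2+(1-s)\Big(1-\frac s2\Big)-P(|\tilde S|=k)\ge1-\varphi(\alpha)-\frac1L.$$

Lemma 1 turns $(R,\xi)$ into a random interval $T$ that is independent of $S$ and satisfies $W_p(T,S)\ge W_p(R,\tilde S)-3L\eta$. Finally, $1/L+3L\eta\le7\sqrt\eta$. ∎

### 3.3 Predictions with few gaps

Suppose now that only the challenger may use many gaps. It can then scatter a few labels along the scale, and so win almost every time that $S$ misses. This lowers the curve.

**Proposition 3** *Let $S$ be a random prediction that is always a union of at most $g$ intervals, with $\overline e(S)\le\alpha$. Then*

$$V_{\mathscr S}(S)\le\varphi_-(\alpha)+5\sqrt{g\eta}.$$

*If $\mathscr P$ consists of the uniform distribution, some such $S$ with $g=2$ has $V_{\mathscr S}(S)\ge\varphi_-(\alpha)$.*

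*Proof* Put $\beta=\min\{\alpha,1-1/\sqrt2\}$ and $s=\sqrt{2\beta-\beta^2}$. Then $\varphi_-(\alpha)=s-\beta$. Also $\beta\le1-s$, with equality when $\beta<\alpha$.

First part: by (2), it suffices to find a challenger for each fixed $p\in\mathscr P$. Let $n=\lceil\sqrt{g/\eta}\,\rceil$, and let $N$ consist of the labels $\min\{t:P_p(Y\le t)\ge i/n\}$ for $i=1,\dots,n$. Every interval disjoint from $N$ has probability at most $1/n$.

Split $S$ at level $s$ and draw an independent copy $R$ of $S^-$. Obtain $T$ by deleting the first $\min\{n+1,|R|\}$ labels of $R$ and then adding $N$. This challenger wins in two situations.

- Let $y\notin S$, and let $z$ be a nearest label of $S$. If $N$ has a label between $y$ (included) and $z$ (excluded), then $T$ is strictly closer. For a given $S$, the labels $y$ for which this fails lie in at most $2g$ intervals disjoint from $N$, one next to each end of a component of $S$.
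- Let $y\in R$ and $|R|\le|S|$. If $y$ was not deleted, then $y\in T$ and $|T|<|R|$, so $T$ wins by (P1).

The exceptions have total probability at most $2g/n+(n+1)\eta\le5\sqrt{g\eta}$. Therefore

$$W_p(S,T)\le P_p(Y\in S)-P_p\big(Y\in S\cap R,\ |R|\le|S|\big)+5\sqrt{g\eta}.\tag{5}$$

Fix $y$ and put $u=P(y\notin S^-)$. By symmetry, $P(y\in S^-\cap R,\ |R|\le|S^-|)\ge(1-u)^2/2$, while $|R|\le|S^+|$ always holds. Given $Y=y$, the difference of probabilities in (5) is thus at most

$$J(u)=s\,\frac{1-u^2}{2}+(1-s)u.$$

The function $J$ is concave, so its average over $y$ is at most $J(e_p(S^-))$. It increases up to its maximum at $u=(1-s)/s$. If $\beta=\alpha$, then $e_p(S^-)\le\beta/s\le(1-s)/s$. If $\beta<\alpha$, then $\beta/s$ is the point of maximum. In both cases,

$$J(e_p(S^-))\le J(\beta/s)=\frac s2+\frac{2\beta-\beta^2}{2s}-\beta=s-\beta.$$

Second part: let $p$ be uniform, and arrange the labels on a circle. An arc of this circle is a union of at most two intervals, and $\mathscr Y$ counts as an arc. The laws on arcs with miss rate at most $\beta$ form a polytope. By the minimax theorem, it suffices to find in this polytope a reply of value at least $s-\beta$ to each random challenger $T$.

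Let $e=e_p(T)=1-\mathbb E|T|/m$. Draw an arc $A$ whose size has the law of $|T|$ and whose position is uniform. Given the relative sizes $x=|A|/m$ and $x'=|T|/m$, the events $Y\in A$ and $Y\in A\cap T$ have probabilities $x$ and $xx'$. As $x$ and $x'$ are independent and identically distributed,

$$W_p(A,T)\ge\mathbb E\Big[x-xx'\big(\mathbf 1_{(x'<x)}+\tfrac12\mathbf 1_{(x'=x)}\big)\Big]=(1-e)-\frac{(1-e)^2}2=\frac{1-e^2}2.$$

If $e\le\beta$, reply with $A$. Its value is at least $(1-\beta^2)/2=(1+s^2)/2-\beta\ge s-\beta$.

If $e>\beta$, reply with $A$ with probability $\beta/e$, and with $\mathscr Y$ otherwise. The miss rate is $\beta$, and the value is at least

$$\frac\beta e\cdot\frac{1-e^2}2+\Big(1-\frac\beta e\Big)e=\frac\beta{2e}+\Big(1-\frac\beta2\Big)e-\beta\ge s-\beta.\qquad∎$$

Since $\varphi_-\le\sqrt2-1<1/2$, a prediction that is maximal in $\mathscr S$ must sometimes have at least $c/\eta$ components, for an absolute constant $c>0$. For small $\eta$, rule (1) therefore rewards the gaps that median predictions were designed to avoid.

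### 3.4 Non-random predictions and the median interval

A fixed interval divides the labels into a left tail, a middle and a right tail, and a challenger can win on any two of them. This gives a two-thirds majority, of the kind familiar from two-dimensional voting problems [14].

**Proposition 4** *Let $\mathscr P$ be any credal set, and put $\psi(\alpha)=\min\{\alpha/2,1/3\}$.*

1. *Every non-random prediction $S$ has $V_{\mathscr S}(S)\le\sqrt\eta$.*
2. *Every non-random interval $S$ with $\overline e(S)\le\alpha$ has $V_{\mathscr I}(S)\le\psi(\alpha)+\eta$.*
3. *Some non-random interval $S$ with $\overline e(S)\le\alpha$ has $V_{\mathscr I}(S)\ge\psi(\alpha)-2\eta$.*

*Proof* First part: let $|S|=k$. Against $\mathscr Y$, the expected score of $S$ is at most $P_p(Y\in S)\le k\eta$. If $k\ge2$, deleting a uniformly chosen label of $S$ gives a challenger that wins with probability at least $1-1/k$ at every $y$. Hence $V_{\mathscr S}(S)\le\min\{k\eta,1/k\}\le\sqrt\eta$.

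Second part: a singleton scores at most $\eta$ against $\mathscr Y$, so let $S=[a,b]$ with $a<b$. Against $[a+1,b]$, $[a,b-1]$ and $\mathscr Y$, its expected scores are at most

$$P_p(Y\le a),\qquad P_p(Y\ge b),\qquad P_p(Y\in S).\tag{6}$$

The average of the first two is at most $\alpha/2+\eta$. The average of all three is at most $(1+2\eta)/3$.

Third part: we may assume $\alpha\le2/3$. Let $S=[a,b]$, and let $T=[a',b']$ differ from $S$. If $a'>a$, then $S$ wins for all $y\le a$. If $b'<b$, it wins for all $y\ge b$. Otherwise $T\supsetneq S$, and $S$ wins for all $y\in S$. Thus $W_p(S,T)$ is at least the smallest number in (6), and it is $1/2$ for $T=S$. As $1-\alpha\ge\alpha/2$, it suffices to find $S$ with $\overline e(S)\le\alpha$, and $p\in\mathscr P$ under which both tails of $S$ have probability at least $\alpha/2-2\eta$.

Put $\overline e(\emptyset)=1$. Start from the shortest interval $[1,b]$ with upper miss rate at most $\alpha$. While $b<m$, move from $[a,b]$ to $[a+1,b]$ if $\overline e([a+1,b])\le\alpha$, and to $[a,b+1]$ otherwise. One label changes a miss rate by at most $\eta$, so every visited interval satisfies $\alpha-2\eta<\overline e(S)\le\alpha$.

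For each visited $S=[a,b]$, choose $p_S$ attaining $\overline e(S)$, and write $D_p(S)=P_p(Y<a)-P_p(Y>b)$. The number $D_{p_S}(S)$ is non-positive at the start and non-negative at the end. Hence there are equal or consecutive intervals $S,S'$ with

$$D_{p_S}(S)\le0\le D_{p_{S'}}(S').$$

They satisfy $D_{p_{S'}}(S)\ge-\eta$ and $e_{p_{S'}}(S)>\alpha-3\eta$. Some mixture $p$ of $p_S$ and $p_{S'}$ therefore has $|D_p(S)|\le\eta$ and $e_p(S)>\alpha-3\eta$. Under $p$, both tails of $S$ have probability above $\alpha/2-2\eta$. ∎

For a single distribution with small $\eta$, the proof shows that the interval between the two terciles is essentially the best non-random one. The median interval can be much worse.

**Corollary 1** *Let $\omega=\max_t\big(\overline P(Y\le t)-\underline P(Y\le t)\big)$. Then*

$$V_{\mathscr I}\big([\underline{Me},\overline{Me}]\big)\le\min\{\tfrac13+\eta,\ 2\omega+2\eta\}.$$

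*Proof* The first bound comes from Proposition 4. For every $p\in\mathscr P$, both $P_p(Y\le\underline{Me})$ and $P_p(Y\ge\overline{Me})$ are at least $1/2-\omega$. The median interval therefore contains $Y$ with probability at most $2\omega+2\eta$, which bounds its expected score against $\mathscr Y$. ∎

## 4 Consequences for ordinal classification

In classification, the prediction depends on an instance $X$. Let

$$\bar\eta=\mathbb E\max_yP(Y=y\mid X),$$

which is the best accuracy that a precise classifier can reach. Expectations below are taken under the true law of $(X,Y)$.

**Corollary 2** *If a possibly random set-valued classifier misses $Y$ with overall probability at most $\alpha$, then its expected score against some other classifier is at most $\varphi(\alpha)+2\bar\eta$.*

*Any non-random interval-valued classifier has expected score at most $1/3+\bar\eta$ against a random interval-valued classifier computed from its outputs alone.*

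*Proof* Apply the first part of the proof of Proposition 1 at each $x$, with the conditional miss rate $\alpha(x)$. When $\alpha(x)=0$, the bound on the share follows by letting $\alpha$ tend to zero. Since $\varphi$ is concave and non-decreasing, $\mathbb E\varphi(\alpha(X))\le\varphi(\alpha)$.

For the second claim, replace a singleton by $\mathscr Y$. Replace any other output $[a,b]$ by a uniform choice among $[a+1,b]$, $[a,b-1]$ and $\mathscr Y$, and use (6) at each $x$. ∎

Whenever one of these bounds is below $1/2$, a sign test on independent test data prefers the challenger with probability tending to one as the test set grows. In particular, if $\bar\eta<1/6$, every classifier that outputs median intervals is beaten by a modification that uses no data.

**Remark 1** The experiments of [4] use few classes and only a precise opponent, so Corollary 2 need not be informative there. A simpler observation does apply: the vacuous classifier beats a precise one exactly when the latter errs. With seven equally frequent classes, it wins $6/7$ of its comparisons with a precise classifier at chance level. A high win rate against a precise classifier is therefore not, by itself, evidence that the intervals are informative.

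## 5 From the nearest label to other comparison rules

Proposition 1 and its proof are unchanged if $d(y,S)$ is replaced by $\min_{z\in S}\ell_{z,y}$, for any loss with $\ell_{y,y}=0$ and $\ell_{z,y}>0$ otherwise. This covers linear losses, and also the 0/1 loss on unordered labels.

One might try a more radical repair. Call *rule* any score $w_y(S,T)\in[0,1]$ with $w_y(S,T)+w_y(T,S)=1$, and define shares by (2). The second part of the proof of Proposition 1 works for every rule satisfying (P2). We now show that (P1) alone prevents any large improvement.

**Proposition 5** *Consider any rule satisfying (P1), any credal set, and $\mathscr F\in\{\mathscr S,\mathscr I\}$. Every random prediction $S$ with values in $\mathscr F$ and $\overline e(S)\le\alpha$ has*

$$V_{\mathscr F}(S)\le\varphi_+(\alpha)+\eta.$$

*Conversely, if $\mathscr P$ consists of the uniform distribution, then for each $\alpha$ there are a rule satisfying (P1) and a random interval $S$ with $\overline e(S)\le\alpha$ and $V_{\mathscr S}(S)\ge\varphi_+(\alpha)-1/m$.*

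*Proof* Deleting a label may now reverse a comparison with a smaller set, so the argument leading to (4) is no longer available. We use imitation and deletion as two separate challengers.

First part: by (2), we may fix $p\in\mathscr P$. Let $v=\min_TW_p(S,T)$, which is at most $1/2$, and let $\lambda=v-\eta$. We may assume $\lambda>0$. It is enough to prove that

$$e_p(S)\ge H:=\frac{\lambda^2}{2(1-\lambda)},\tag{7}$$

since $H\le\alpha$ is equivalent to $\lambda\le\sqrt{2\alpha+\alpha^2}-\alpha$.

For an integer $j$, let $x=P(|S|\le j)$ and $A_j=P_p(Y\notin S,\ |S|\le j)$. Suppose $0<x<1$, and challenge $S$ with a copy conditioned on having size at most $j$. By (P1), $v\le x/2+(1-x)A_j/x$. Hence

$$A_j\ge h(x):=\frac{x(\lambda-x/2)}{1-x}=H+\frac{(x-\lambda)(\lambda+2H-x)}{2(1-x)},\tag{8}$$

and this also holds for $x=0$.

Choose $k$ such that $x_0:=P(|S|<k)<\lambda\le x_1:=P(|S|\le k)$. Note that $\lambda+2H=\lambda/(1-\lambda)<1$. If $x_1\le\lambda+2H$, then (8) gives $A_k\ge H$, which proves (7).

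Suppose instead that $x_1>\lambda+2H$. Put $\delta=\lambda-x_0$, and let $e$ be the miss rate of $S$ given $|S|=k$. If $k\ge2$, challenge $S$ with a copy conditioned on having size $k$, from which the last label is deleted. By (P1),

$$v\le x_0+(1-x_0)(e+\eta).$$

This inequality also holds for $k=1$, because then $e+\eta\ge1$. It gives $e\ge\delta/(1-x_0)$. Using (8) and $x_1-x_0>2H+\delta$, we obtain

$$e_p(S)\ge A_{k-1}+(x_1-x_0)e\ge H-\frac{\delta(2H+\delta)}{2(1-x_0)}+\frac{\delta(2H+\delta)}{1-x_0}\ge H.$$

Second part: we may assume $\alpha\le1/4$. Let $v=\varphi_+(\alpha)$, so that $v\le1/2$ and $\alpha=v^2/(2(1-v))$. We use an equalizing strategy, as in games of timing [15]. For $0\le u\le v$, put

$$\varepsilon(u)=\frac12-\frac{1-2v}{2(1-u)^2},\qquad k(u)=\lceil m(1-\varepsilon(u))\rceil,\qquad K=k(v).$$

The function $\varepsilon$ is non-increasing, with values in $(0,1/2]$. Direct integration gives

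$$\int_0^v\varepsilon(u)\,du=\alpha,\qquad\int_0^t(1-\varepsilon(u))\,du+(1-t)\varepsilon(t)=v\quad(0\le t\le v).\tag{9}$$

Define a rule as follows. Sets of equal size tie. Otherwise, the smaller set wins if it contains $y$, or if the larger one has size strictly between $K$ and $m$. In all remaining cases the larger set wins. This rule satisfies (P1).

Draw $U$ uniformly in $(0,1)$. Let $S=[1,k(U)]$ if $U\le v$, and $S=\mathscr Y$ otherwise. By (9), its miss rate is at most $\alpha$. Consider a challenger of size $j$.

- If $j\le K$, let $t=\inf\{u:k(u)\ge j\}$. By continuity, $1-j/m\ge\varepsilon(t)-1/m$. For $U<t$, the set $S$ is smaller and has expected score at least $1-\varepsilon(U)$. For $U>t$, its expected score is $1/2$ or $1-j/m$, hence at least $\varepsilon(t)-1/m$. By (9), the total is at least $v-1/m$.
- If $K<j<m$, then $S$ wins whenever $U\le v$.
- If $K<j=m$, the expected score of $S$ is at least $(v-\alpha)+(1-v)/2$. This is at least $v$, since $\alpha\le1/4\le(1-v)/2$. ∎

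Taking $v=1/2$ in (7) shows that, under any rule satisfying (P1), a maximal prediction has $\overline e(S)\ge1/4-3\eta/2$.

For any rule satisfying both (P1) and (P2), the best share lies between $\varphi(\alpha)$ and $\varphi_+(\alpha)+\eta$. At $\alpha=0.05$ these are about $0.266$ and $0.270+\eta$. A prediction with upper miss rate 5% is thus beaten under every such rule as soon as $\eta\le0.22$.

## 6 Conclusions and perspectives

We have asked how far the sign-based optimality of the median extends from single labels to set-valued predictions. In the limit where no single label is likely, we found that:

- the best share of wins at upper miss rate $\alpha\le1/2$ is $\sqrt{2\alpha}-\alpha$ for every credal set, both among random sets and among random intervals;
- against arbitrary sets, a bounded number of gaps limits the share to $\varphi_-(\alpha)\le\sqrt2-1$, and one gap attains this for the uniform distribution;
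- the best share of a non-random interval against intervals is $\min\{\alpha/2,1/3\}$, while that of the median interval vanishes with the imprecision of the credal set;
- no rule in which a correct set beats every larger one allows more than $\varphi_+(\alpha)$, and some such rule attains this for the uniform distribution.

In this regime, an evaluation under which highly reliable predictions are unbeaten has to give up (P1), or weigh a miss more heavily than an unnecessary label, as numerical scores can [5,6].

Several questions remain open:

- The rule built in Proposition 5 need not satisfy (P2). We do not know where the best curve for rules satisfying both properties lies between $\varphi$ and $\varphi_+$.
- Proposition 3 is attained with one gap. We have not determined the best share of a random interval against arbitrary sets.
- We do not know whether the error term $\sqrt\eta$ of Proposition 2 can be reduced to order $\eta$.
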